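# Parsing, equivalence and grammatical inference of unambiguous graph languages with polynomial time complexity

Claude

*Autonomous unpublished manuscript*

## Highlights

- We study graph automata with at most one run per graph, allowing cycles and arbitrary treewidth.
- Membership is decided in polynomial time, with no processing order.
- Inclusion and equivalence are decided in polynomial time. Without unambiguity they are undecidable.
- For bounded degree, the languages are identified from positive data and membership queries with polynomial update time.
- The inferred weighted automaton has the minimum number of states.

## Abstract

In this paper we study finite automata on directed graphs that have at most one run on each input. The graphs may contain cycles and may have arbitrary treewidth. We prove that membership, inclusion and equivalence are decidable in polynomial time for these automata, whereas equivalence is undecidable for ambiguous ones. We then extend the Hankel matrix method to graphs. For bounded degree, we obtain an algorithm that identifies every unambiguous graph language from positive data and membership queries. It has polynomial update time, needs a characteristic sample of polynomial cardinality, and returns a weighted automaton with the minimum number of states. The algorithm applies to every graph language whose characteristic function is computed by a weighted automaton. A variant learns these languages with polynomially many membership and equivalence queries.

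*Keywords:* Graph languages, graph automata, unambiguity, grammatical inference, Hankel matrices

## 1. Introduction

Grammatical inference on strings and trees relies on automata that can be efficiently run, compared and learned. Determinism is not essential for this. Unambiguous string and tree automata can be tested for equivalence in polynomial time [22, 20], and their languages can be learned from queries by means of weighted automata [4, 18].

Much less is known for graphs. Gallego, López and Calera-Rubio [11] propose deterministic automata for directed acyclic graphs, and infer local ones from positive data. They leave graphs with cycles open, for lack of an order in which to process the nodes and of a criterion for acceptance. Nondeterministic automata [19, 8] need no such order, but their membership problem is NP-complete already on acyclic graphs. It becomes polynomial under bounds on treewidth and degree [8] or, in a related model, when the transitions are preserved by an edge operation [13]. Blum and Drewes [7] decide equivalence in polynomial time for deterministic automata on acyclic graphs.

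Concerning inference with queries, there are algorithms for order-preserving grammars [6] and, recently, for clause systems with the finite context property [21]. Both decompose graphs along interfaces of bounded size. Weighted automata on arbitrary graphs are defined in [3]. The closest exact learning result for them is due to Labai and Makowsky [15], and concerns rigid partition functions with unit-cost real arithmetic. The main obstacle to the usual Hankel matrix method [10, 4] is that graphs have no suitable prefixes. Cutting one edge need not separate a graph, and the cuts that do separate it may be large.

In this paper we show that uniqueness of the run is enough to recover all three properties, with no bound on treewidth.

First, we prove that unambiguous graph automata are parsed by linear programming (Theorem 1). We also prove that inclusion in the language of an unambiguous automaton is decidable in polynomial time, both on acyclic and on arbitrary graphs (Theorem 2). Without unambiguity, inclusion and equivalence are undecidable (Theorem 3).

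Second, we prove that an edge can always be replaced by a linear combination of graph fragments, each of which behaves as a suffix followed by a prefix (Theorem 4). For bounded degree, this gives polynomial-time inference of a minimal weighted automaton from positive data and membership queries (Theorems 5 and 6). It also gives exact learning with polynomially many membership and equivalence queries (Theorem 7). In this last result the queries are compressed, and the time is polynomial apart from the evaluation of the hypotheses. To our knowledge, these results are new even for acyclic graphs.

The rest of the paper is organized as follows. Section 2 fixes the notation. Section 3 presents the automata and their parsing, and Section 4 studies inclusion. Section 5 develops the Hankel matrices. The inference algorithm is given in Section 6 and its efficiency is examined in Section 7. Section 8 discusses the limits of the results.

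## 2. Notation and Definitions

A *typed alphabet* is a finite set $\Sigma$ in which every symbol has a fixed incoming and outgoing degree, as in the extended alphabet of [11]. We write $d$ for the largest sum of the two degrees. A node has as many numbered *in-ports* and *out-ports* as its label prescribes.

A *fragment* is a finite nonempty set of labeled nodes together with a set of edges. Each edge joins an out-port to an in-port, and each port belongs to at most one edge. The remaining ports are *free*. A *graph* is a fragment without free ports. Connectivity ignores directions, and a fragment is a *tree* if its underlying undirected multigraph is one. The *depth* of an acyclic fragment is the largest number of nodes on a directed path.

A *wire* is a fragment, possibly disconnected, with exactly two free ports: an in-port, its *entry*, and an out-port, its *exit*. The product $vw$ joins the exit of $v$ to the entry of a disjoint copy of $w$. The *closure* $w^\circ$ is the graph obtained by joining the exit of $w$ to its own entry. Cutting an edge $e$ of a graph gives a wire $v$, and we say that $(vw)^\circ$ results from *inserting* $w$ into $e$.

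A graph is a *cover* of $G$ if it maps onto $G$ preserving labels, edges and port numbers.

**Definition 1.** A *domain* is a class $\mathcal D$ of graphs, closed under isomorphism and recognizable in polynomial time, such that:

- (D1) a graph is in $\mathcal D$ if and only if its components are;
- (D2) covers of graphs in $\mathcal D$ are in $\mathcal D$;
- (D3) if $v^\circ,w^\circ\in\mathcal D$, then $(vw)^\circ\in\mathcal D$.

The main examples are the class $\mathcal G$ of all graphs and the class $\mathcal A$ of acyclic graphs. To check (D3) for $\mathcal A$, note that a cycle through the new edges would contain a path from the entry of $v$ to its exit, which gives a cycle in $v^\circ$. The graphs of either class without loops or parallel edges also form a domain. So do the graphs in which no cycle uses only designated ports, such as linear strands joined by arbitrarily oriented bonds.

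Suppose that each node of a fragment carries a tensor with one index per port, and that some free ports carry vectors. The *contraction* of the fragment is obtained by multiplying the entries, identifying the two indices of each edge, and summing over all indices except those of the free ports without a vector.

## 3. Graph automata model

We use the edge-marking automata of [19, 8, 7] over a domain $\mathcal D$.

**Definition 2.** A *graph automaton* $A$ consists of a finite set of states $Q_A$ and a set of *transitions*. A transition is a symbol together with a state for each of its ports. A *run* on a fragment assigns to every node a transition with its label, so that the two ports of each edge receive the same state. The language $L(A)$ consists of the graphs in $\mathcal D$ that have a run. The automaton is *unambiguous* if no graph in $\mathcal D$ has two runs.

A graph is accepted if and only if its components are. Unordered graphs are handled by closing the transitions under permutations of the in-ports and of the out-ports.

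**Example 1.** An automaton of [11] computes the state of a node from those of its children. Write this state on all the incoming edges of the node, and require it to be final if there are none. The result is unambiguous on $\mathcal A$.

**Example 2.** Let some symbols be red, green or blue. Consider the acyclic graphs in which every green node has a red ancestor or a blue descendant. Two bits per edge suffice, one computed from the sources and the other from the sinks, so the language is unambiguous. It contains a green source with a blue leaf and an uncolored leaf, in either order. A top-down deterministic automaton would then also accept two uncolored leaves. Reversing the edges excludes bottom-up determinism.

**Example 3.** Let the nodes deterministically exchange messages from a finite set for $k$ rounds, and then each perform a test. Taking the messages on an edge as its state gives an automaton that is unambiguous on $\mathcal G$. In particular, we can require the depth-$k$ unfolding of every node to lie in a given set. This extends the $k$-TSS languages of [11] to graphs with cycles, with unfoldings in place of subgraphs. The replacement is needed because $L(A)$ is closed under covers, while the 3-TSS language of a four-node diamond omits its connected double cover.

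A *fractional run* on a graph assigns to each node a probability distribution over the transitions with its label, so that the two ports of each edge receive the same distribution of states. The relation between such solutions and covers is known from coding theory [23].

**Theorem 1.** *If $A$ is unambiguous, every fractional run on a graph $G\in\mathcal D$ is a run. Hence, given $A$ and $G$, one can decide whether $G\in L(A)$, and find the run, in polynomial time.*

*Proof.* Consider a rational fractional run with common denominator $m$. Make $m$ copies of each node, and distribute transitions among them in the given proportions. For each edge $e$ from $x$ to $y$, choose a bijection $\pi_e$ from the copies of $x$ to the copies of $y$ that matches equal states at the ports of $e$.

Now form a graph whose nodes are the pairs $(x',x'')$ of copies of the same node. For each edge $e$, join $(x',x'')$ to $(\pi_e x',\pi_e x'')$ through the ports of $e$. This graph covers $G$, so it is in $\mathcal D$. Each coordinate defines a run on it, and these two runs must coincide. Thus all the copies of a node have the same transition, and the fractional run is a run.

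The fractional runs form a rational polytope, which is therefore empty or a single run. It is described by a linear program of polynomial size. □

## 4. Inclusion and equivalence

In this section $\mathcal D$ is $\mathcal G$ or $\mathcal A$. A transition is *useful* if it occurs in a run on a graph of $\mathcal D$. To *trim* an automaton is to keep only its useful transitions and their states.

Trimming takes polynomial time. Call a nonnegative combination of transitions *balanced* if each state occurs equally often on in-ports and on out-ports. A nonzero balanced integer combination becomes a run on a graph by matching ports with equal states. Thus usefulness on $\mathcal G$ is a linear program. For $\mathcal A$, regard the states as the places of a Petri net. Runs, listed in topological order, are the nonempty firing sequences from the zero marking to itself. The transitions occurring in such sequences are computable in polynomial time [9, Theorem 6.2].

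It follows that unambiguity is itself decidable in polynomial time. It holds exactly when every useful transition of the product $A\times A$ is *diagonal*, that is, has two equal components.

**Lemma 1.** *A run on a tree $\Theta$ that uses only useful transitions extends to a run on a graph of $\mathcal D$ containing $\Theta$. If $\mathcal D=\mathcal A$, the depth of this graph exceeds that of $\Theta$ by at most a constant depending on the automaton. If the automaton is unambiguous, no other run on $\Theta$ has the same states at the free ports.*

*Proof.* For each useful transition, fix a graph of $\mathcal D$ with a run that uses it. For each node $x$ of $\Theta$, take a copy $G_x$ of the graph fixed for its transition, and identify $x$ with a node of $G_x$ that uses this transition.

Process the edges of $\Theta$ one at a time. Since $\Theta$ is a tree, the two ports to be joined lie in different graphs. Cut the edges currently at these ports and reconnect them crosswise. All four ports carry the same state, so we still have a run, and (D3) keeps the graph in $\mathcal D$.

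In the acyclic case, let $D_x$ be the set of proper descendants of $x$ in $G_x$. Processing an edge from $x$ to $y$ creates one additional edge, from a predecessor of $y$ in $G_y$ into $D_x$. Hence no edge leaves any $D_x$. A directed path therefore consists of at most three parts: one inside some $G_y$, one in $\Theta$, and one inside some $D_x$. This bounds the depth.

Finally, a second run on $\Theta$ with the same states at the free ports would give a second run on the graph. □

**Lemma 2.** *Let $B$ be unambiguous. If $\mathcal D=\mathcal G$, there is a constant $\gamma$ such that any two runs of $B$ on a wire differ on at most $\gamma$ nodes. If $\mathcal D=\mathcal A$, then for each $\ell$ there is such a constant for the acyclic wires of depth at most $\ell$.*

*Proof.* Let $B'=B\times B$. In the acyclic case, add to each state a height in $\{0,\dots,\ell\}$, and require the out-ports of a transition to be higher than its in-ports. In both cases, two runs on one of the wires considered give a run of $B'$, and every graph with a run of $B'$ is in $\mathcal D$.

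By unambiguity, no balanced combination of transitions of $B'$ uses a non-diagonal one. Farkas' lemma then gives a real function $\omega$ on the states of $B'$ such that
$$\sum_{\text{out-ports}}\omega-\sum_{\text{in-ports}}\omega$$
is nonnegative for every transition, and at least 1 for the non-diagonal ones. Sum this expression over the nodes of the wire. The contributions of the edges cancel, so $\gamma=2\max|\omega|$ suffices. □

Now let $A$ be any trimmed automaton, let $B$ be unambiguous, and let $C$ be the trimmed product $A\times B$. We say that a state or transition of $C$ lies *over* its first component. For each transition $t$ of $A$, let $T_t$ be the 0/1 tensor, with indices in $Q_B$, that indicates the transitions of $C$ over $t$.

For each state $s$ of $C$, choose a *producer*, which is a transition with a designated out-port in state $s$. Choose also a *consumer*, with a designated in-port in state $s$. On $\mathcal G$ the choice is arbitrary. On $\mathcal A$, repeatedly mark the out-states of any transition whose in-states are all marked, and take as producer the transition that first marks $s$. Every state gets marked, because $C$ is trimmed. Choose the consumers dually.

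We define a tree $U_s^k$ with $k$ layers, some possibly empty, and a run of $C$. Its first layer is a producer of $s$, whose designated port is the *root*. Each further layer attaches a producer of the appropriate state to every free in-port, and a consumer to every free out-port, except at the root. The tree $V_s^k$ is defined in the same way from a consumer of $s$.

On $\mathcal A$, these trees have depth at most $2|Q_C|+1$. Indeed, a directed path first approaches the root and then moves away from it, and the marking orders prevent a state from repeating in either part.

Contract $U_s^k$ using the tensors $T_t$, placing at every free port other than the root the unit vector of its $B$-state. This gives a vector $\mathbf u_s^k$ indexed by $Q_B$. Its entries count runs of $B$ with useful transitions and prescribed states at the free ports, so they are 0 or 1 by Lemma 1. Define $\mathbf v_s^k$ from $V_s^k$, and let $\mathbf u_s^0=\mathbf v_s^0$ be the unit vector of the $B$-state of $s$.

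The vectors for $k+1$ are obtained from those for $k$ by a fixed polynomial map with nonnegative coefficients. Moreover, $\mathbf u_s^1\ge\mathbf u_s^0$ and $\mathbf v_s^1\ge\mathbf v_s^0$. Hence the vectors increase with $k$, and are stationary after $2|Q_C||Q_B|$ steps. We call the limits $\mathbf u_s,\mathbf v_s$ the *seeds*.

For $q\in Q_A$, let $\mathcal U_q$ and $\mathcal V_q$ be the least sets that contain, respectively, the seeds $\mathbf u_s$ and $\mathbf v_s$ with $s$ over $q$, and are closed under the following *node operations*. Take a transition $t$ of $A$ and one of its ports, in state $q$. At each other port, in state $q'$, place a vector of $\mathcal U_{q'}$ if it is an in-port and of $\mathcal V_{q'}$ otherwise. The contraction with $T_t$ belongs to $\mathcal U_q$ if the chosen port is an out-port, and to $\mathcal V_q$ otherwise.

Each of these vectors is the contraction of a tree that carries a run of $A$ and has seeds at all free ports but one. For the seeds themselves this follows from stationarity. Replacing the seeds by their trees and applying Lemma 1 shows that all are 0/1 vectors.

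**Lemma 3.** *$L(A)\subseteq L(B)$ if and only if:*

1. *every transition of $A$ has a transition of $C$ over it, and*
2. *$\mathbf u\cdot\mathbf v=1$ for all $q\in Q_A$, $\mathbf u\in\mathcal U_q$ and $\mathbf v\in\mathcal V_q$.*

*Proof.* Assume the inclusion. Condition 1 holds because $A$ is trimmed. The number $\mathbf u\cdot\mathbf v$ is the contraction of a tree $\Theta$ with a run of $A$ and with seeds at all its free ports. Replace each seed by its tree $U_s^k$ or $V_s^k$, for large $k$. Then $\mathbf u\cdot\mathbf v$ counts the runs of $C$ on the enlarged tree that lie over a fixed run of $A$ and have prescribed states at the free ports. By Lemma 1 there is at most one. We construct one.

Extend $\Theta$ to a graph with a run of $A$. Extend each attached tree to a graph with a run of $C$, and cut that graph at the root to obtain a wire. Insert each wire at the corresponding port of $\Theta$. The resulting graph is in $\mathcal D$ and carries a run of $A$ that extends the fixed one. By the inclusion it has a run $\rho$ of $B$, and the two together form a run of $C$.

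On each inserted wire, $\rho$ differs from the original run of $B$ on at most $\gamma$ nodes, by Lemma 2. The constant does not depend on $k$, since on $\mathcal A$ these wires have bounded depth by Lemma 1. For $k>\gamma$, each attached tree therefore has a layer on which the two runs agree. Use $\rho$ on $\Theta$ and up to these layers, and the original runs beyond them. This is the required run.

Conversely, assume both conditions, and let $G\in\mathcal D$ have a run of $A$ with state $q_e$ on each edge $e$. Consider the nonempty polytope
$$\prod_e \operatorname{conv}(\mathcal U_{q_e})\times\operatorname{conv}(\mathcal V_{q_e}).$$
Given a point $(\mathbf u_e,\mathbf v_e)_e$, recompute each $\mathbf u_e$ by the node operation at the tail of $e$, and each $\mathbf v_e$ by the one at its head. This is the belief propagation map [24]. By multilinearity it sends the polytope to itself, so it has a fixed point by Brouwer's theorem.

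At a node with transition $t$, consider a transition of $B$ indicated by $T_t$. Give it as mass the product of $\mathbf u_e(r)$ over the in-ports and $\mathbf v_e(r)$ over the out-ports, where $e$ and $r$ are the edge and the state at the port. At either end of an edge $e$, the total mass of a state $r$ is then $\mathbf u_e(r)\mathbf v_e(r)$. These masses sum to 1 by condition 2. Isolated nodes are covered by condition 1. We have a fractional run of $B$, so $G\in L(B)$ by Theorem 1. □

**Theorem 2.** *On $\mathcal G$ and on $\mathcal A$, given any automaton $A$ and an unambiguous automaton $B$, one can decide in polynomial time whether $L(A)\subseteq L(B)$. In particular, equivalence of unambiguous automata is decidable in polynomial time. No bound on $d$ is needed.*

*Proof.* Trim $A$, compute $C$ and the seeds, and check condition 1. Keep affinely independent subsets of the sets $\mathcal U_q$ and $\mathcal V_q$, initially spanning the seeds. While a node operation on kept vectors produces a vector outside the corresponding affine hull, add it. There are at most $2|Q_A|(|Q_B|+1)$ additions. The operations are affine in each argument, so the final hulls contain $\mathcal U_q$ and $\mathcal V_q$. It suffices to check condition 2 on the kept vectors.

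An operation can be tested without enumerating its tuples of arguments. Its result is a linear function of the 0/1 vector that lists, for each transition of $C$ over $t$, the product of the corresponding entries of the arguments. Build these product vectors one argument at a time, retaining only an affine basis of them after each step. □

We now show that unambiguity cannot be dropped. Undecidability of universality was known for a different model, with states on the nodes and unrestricted sharing [1].

**Theorem 3.** *On $\mathcal G$ and on $\mathcal A$, equivalence and inclusion of graph automata are undecidable, even for a fixed alphabet with $d=3$.*

*Proof.* Take an instance $(x_i,y_i)_i$ of Post's correspondence problem with nonempty binary words. Write the $x_i$ with *upper* letters and the $y_i$ with a disjoint copy of *lower* letters. Each letter has one in-port and two out-ports. The other symbols are a start, an end, and a *bond* with two in-ports.

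The automaton $A$ requires the first out-ports to arrange the letters into *strands*, which are either linear, from a start to an end, or cyclic. Along the strands it runs a string automaton for $\{x_iy_i\}_i^+$. It also requires the second out-ports to enter bonds, each pairing an upper letter with its lower copy. The instance has a solution if and only if $L(A)$ contains a graph with a single, linear strand whose bonds preserve the order of the letters.

Let $B_1$ simulate $A$, guess a 2-coloring of the strands, and check that each linear strand has a bond to a strand of the other color. A connected graph of $L(A)$ passes this test unless it has a single, linear strand. To see this, color its strands alternately along a spanning tree of their adjacencies.

Let $B_2$ simulate $A$ and guess a color, 0 or 1, for each bond. On each linear strand it checks that the colors at the upper letters form a word in $0^*1^*$, and that those at the lower letters do not. A single linear strand passes this test exactly when its bonds do not preserve the order.

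Both tests need only finitely many states on the edges. Let $B$ be the disjoint union of $B_1$ and $B_2$. Then $L(B)\subseteq L(A)$, with equality if and only if the instance has no solution. □

## 5. Hankel matrices of a graph language

From now on $\mathcal D$ is any domain. A *weighted graph automaton* [3, 8] gives a complex weight to every possible transition. The *value* of a graph is the sum, over its runs, of the product of the weights.

**Definition 3.** A language $L\subseteq\mathcal D$ is *image-binary* if its characteristic function $f$ is the value function on $\mathcal D$ of a weighted automaton. Its *dimension* is the least number of states of such an automaton.

The name is taken from the string case [14]. The language of an unambiguous automaton is image-binary, and its dimension is at most the number of states.

Fix such a language, a weighted automaton for it with the least number $n$ of states, and an integer $N\ge n$. We disregard the trivial case $n=0$. The contraction of a wire $w$ is an $n\times n$ matrix $M_w$, indexed by the states at the entry and the exit, and $M_{vw}=M_vM_w$.

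A wire is *admissible* if its closure is in $\mathcal D$. By (D3), the admissible wires and an empty wire $\varepsilon$, with $M_\varepsilon=I$, form a monoid $\mathcal W$. For admissible $w$ we write
$$[w]=f(w^\circ)=\operatorname{tr}M_w .$$
This number is the answer to one membership query.

We will use a consequence of the Vandermonde determinant: if two complex square matrices satisfy $\operatorname{tr}M^k=\operatorname{tr}Y^k$ for all large $k$, they have the same nonzero eigenvalues, with multiplicities.

**Lemma 4.** *Let $w$ be admissible. If $[w]=0$, then $M_w^N=0$. If $[w]=1$, then $M_w^N$ is an idempotent of rank one. In both cases $M_w^k=M_w^n$ for all $k\ge n$.*

*Proof.* The sequence $\operatorname{tr}M_w^k=[w^k]$ satisfies a linear recurrence and takes values in $\{0,1\}$. It is therefore ultimately periodic, with some period $m$. By the Vandermonde determinant, every nonzero eigenvalue is an $m$-th root of unity. Thus $[w^m]$ counts the nonzero eigenvalues, and there is at most one. If there is one, it equals $[w]$. The Jordan form gives the claims. □

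A *probe* is a wire $p=w^N$ with $w$ admissible and $[w]=1$. We write $M_p=\xi_p\eta_p^{\top}$, where $\eta_p^\top\xi_p=1$. A probe may be connected, but its two ends behave as if they were independent.

A *link* between probes $p$ and $q$ is a pair $a,b\in\mathcal W$ such that
$$[paqb]=(\eta_p^\top M_a\xi_q)(\eta_q^\top M_b\xi_p)=1.$$
Being linked is an equivalence relation. For transitivity, if $(a',b')$ links $q$ and $r$, then $(aqa',\,b'qb)$ links $p$ and $r$. This adapts the classification of idempotents by Green's relations, familiar from unambiguous string automata [5]. For a link $(a,b)$ between $p$ and $q$, and any matrix $Z$, we have
$$\eta_p^\top M_{aq}\,Z\,M_{qb}\,\xi_p=\eta_q^\top Z\,\xi_q. \tag{1}$$

The *Hankel matrix* of $p$ is
$$H_p(a,b)=[pab]=\eta_p^\top M_aM_b\,\xi_p,\qquad a,b\in\mathcal W.$$
A *table* $c=(p,R,K)$ consists of a probe and finite sets of rows $R$ and columns $K$ that select a nonsingular square submatrix $H_c$ of $H_p$. The table is *full* if $|R|$ is the rank of $H_p$. Its *pieces* are the wires $z=bpa$ with $a\in R$ and $b\in K$, each considered together with its table, row and column. Put
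$$\lambda(z)=H_c^{-1}(b,a),\qquad P_c=\sum_{z}\lambda(z)M_z .$$
For $a',b'\in\mathcal W$,
$$\eta_p^\top M_{a'}(I-P_c)M_{b'}\,\xi_p=H_p(a',b')-H_p(a',K)\,H_c^{-1}H_p(R,b'). \tag{2}$$
The right side is a Schur complement. It is nonzero exactly when the table can be *enlarged* by the row $a'$ and the column $b'$. In particular, it vanishes for a full table.

A *frame* is a finite set of tables. It is *complete* if all its tables are full and their probes represent each link class exactly once.

**Lemma 5.** *Tables with pairwise unlinked probes have at most $n$ rows in total. Hence there are at most $n$ link classes, and complete frames exist.*

*Proof.* Write $p\to q$ if $\eta_p^\top M_a\xi_q\ne0$ for some $a\in\mathcal W$. This relation is transitive, and $p\to q\to p$ implies that $p$ and $q$ are linked. It therefore partially orders the given probes.

Form the matrix with entries $\eta_p^\top M_aM_b\,\xi_q$, where $(p,a)$ ranges over all the rows of the tables and $(q,b)$ over all their columns. It is block triangular with nonsingular diagonal blocks, and it factors through $\mathbb C^n$. This proves the bound. The rest follows from $H_p(\varepsilon,\varepsilon)=1$. □

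The next theorem is the basis of the inference algorithm. Linear combinations of graphs that imitate an identification of nodes also appear in the theory of partition functions [16]. Here the point is that every term has rank one.

**Theorem 4.** *For a complete frame and every admissible wire $w$,*
$$[w]=\sum_z\lambda(z)\,[wz], \tag{3}$$
*where $z$ ranges over the pieces of all the tables.*

*Proof.* Let $E=\sum_cP_c$ and $\varphi(Z)=\operatorname{tr}(Z(I-E))$. We must show that $\varphi(M_w)=0$. Let $\mathcal J$ be the span of the matrices $M_{vqv'}$, with $q$ a probe and $v,v'\in\mathcal W$. It is an ideal of the algebra spanned by the matrices of $\mathcal W$, and it contains $E$.

We first show that $\varphi$ vanishes on $\mathcal J$. If the probe of a table is not linked to $q$, then $[vqv'z]=0$ for all its pieces $z$. For the one remaining table $c$,
$$\varphi(M_{vqv'})=\eta_q^\top M_{v'}(I-P_c)M_v\,\xi_q=0,$$
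by (1), (2) and fullness.

Now let $M=M_w$ and $Z=M(I-E)$, so that $Z\equiv M$ modulo $\mathcal J$. For $k\ge N$, Lemma 4 gives $M^k\in\mathcal J$, and therefore
$$\operatorname{tr}Z^k=\varphi(Z^{k-1}M)=\varphi(M^k)=0.$$
Thus $Z$ is nilpotent, and $\varphi(M)=\operatorname{tr}Z=0$. □

## 6. Inference algorithm

We first associate a hypothesis with a frame. A *decoration* $\delta$ of a graph $G\in\mathcal D$ assigns pieces to some of its edges, and is *total* if it does so for all of them. Inserting these pieces gives a graph $G[\delta]\in\mathcal D$.

Suppose that all the edges at a node $x$ are decorated. The *type* $\tau_x$ consists of the label of $x$ and the table of the piece at each port. The *index* $\iota_x$ lists the row $a$ of the piece at each in-port and the column $b$ of the piece at each out-port.

Let $T(\tau,\iota)$ be the contraction of a single node with the corresponding vectors $\eta_p^\top M_a$ at its in-ports and $M_b\xi_p$ at its out-ports. Since $M_{bpa}=(M_b\xi_p)(\eta_p^\top M_a)$, every total decoration satisfies
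$$f(G[\delta])=\prod_xT(\tau_x,\iota_x). \tag{4}$$

A *witness* for a type $\tau$ is a triple $(G,\delta,x)$ such that $G[\delta]\in L$ and $x$ has type $\tau$. Change the index of $x$ to $\iota$ by replacing the rows and columns next to $x$. By the same factorization, the new graph has value $\kappa\,T(\tau,\iota)$, where $\kappa$ does not depend on $\iota$. The original index shows that $\kappa\neq0$. Let $\theta(\tau,\iota)$ be the answer to the membership query on the new graph. It is 1 exactly when $T(\tau,\iota)\ne0$. If no witness for $\tau$ is known, put $\theta(\tau,\iota)=0$.

The *hypothesis* is the function
$$h(G)=\sum_{\delta\text{ total}}\ \prod_e\lambda(\delta(e))\prod_x\theta(\tau_x,\iota_x). \tag{5}$$
It is computed by a weighted automaton whose states are the pairs $(c,a)$ of a table and one of its rows. Consider a transition with states $(c_i,a_i)$ at its in-ports and $(c'_j,a'_j)$ at its out-ports. Its label and tables determine a type $\tau$, and its weight is the rational number
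$$\sum_{(b_j)}\theta\big(\tau,((a_i),(b_j))\big)\prod_jH_{c'_j}^{-1}(b_j,a'_j),$$
where $b_j$ ranges over the columns of $c'_j$.

**Lemma 6.** *For a total decoration, $\prod_x\theta(\tau_x,\iota_x)=f(G[\delta])$, unless $G[\delta]\in L$ and some $\tau_x$ has no known witness. If the frame is complete and a witness is known for every type that has one, then $h=f$ on $\mathcal D$.*

*Proof.* If $f(G[\delta])=0$, some factor of (4) vanishes, and so does the corresponding $\theta$. If $f(G[\delta])=1$, no factor vanishes, and $\theta=1$ at every node whose type has a known witness. In this second case each $(G,\delta,x)$ is itself a witness.

Thus, under the assumptions of the second claim, the exception does not occur. Applying (3) to the edges of $G$ one after another gives
$$f(G)=\sum_{\delta\text{ total}}\prod_e\lambda(\delta(e))\,f(G[\delta])=h(G).\qquad\square$$

A *factor* of a sample $S$ is an admissible wire obtained as follows. Take the disjoint union of two graphs of $S$, possibly two copies of the same graph. Delete one or two edges, and keep one or two of the components that have free ports. Algorithm 6.1 builds a frame from the factors.

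**Algorithm 6.1** Inference of image-binary graph languages.

```
INPUT: A sample S ⊆ L, an integer N, and a membership oracle for L
OUTPUT: A weighted graph automaton
Method:
 1: X = {ε} ∪ {factors of S}
 2: Among the wires w^N, with w a factor and [w] = 1, select greedily
    a maximal family in which no two have a link in X × X
 3: for each selected p do
 4:    Add to the frame the table given by a row basis and a column
       basis of H_p restricted to X × X
 5: for each G in S and each node x of G do
 6:    Decorate the edges at x one by one, each time with a piece
       that keeps the graph in L
 7:    If this succeeds, record the resulting witness
 8: Compute θ from one witness of each recorded type
 9: return the automaton for (5)
EndMethod
```

**Example 4.** Let $\mathtt0$ and $\mathtt1$ each have one in-port and one out-port. Let $L\subseteq\mathcal G$ consist of the unions of cycles in which no edge goes from a $\mathtt1$ to a $\mathtt1$. The probe $p=\mathtt0^N$, with $R=K=\{\varepsilon,\mathtt1\}$, gives a complete frame with $H_c=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. Identity (3) reads
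$$[w]=[wp\mathtt1]+[w\mathtt1p]-[w\mathtt1p\mathtt1].$$
The hypothesis assigns $\begin{pmatrix}1&0\\1&0\end{pmatrix}$ to $\mathtt0$ and $\begin{pmatrix}0&1\\0&0\end{pmatrix}$ to $\mathtt1$.

**Theorem 5.** *Let $L$ be image-binary of dimension $n$. There is a set $S_0\subseteq L$ of at most $2n^2+n+|\Sigma|n^d$ connected graphs with the following property. For every finite $S$ with $S_0\subseteq S\subseteq L$ and every $N\ge n$, Algorithm 6.1 returns an automaton with $n$ states and rational weights that computes the characteristic function of $L$.*

*Proof.* By Lemma 4, the matrices of the probes, and hence the link classes, do not depend on $N\ge n$. Note also that every component of a graph of $L$ has value 1. Therefore, if a wire occurs in a graph of $L$, removing its components without free ports does not change its matrix. We build $S_0$ in three steps.

*Probes.* For each link class, choose a probe $w^N$ in it such that every component of $w$ has a free port. Put $w^\circ$ in $S_0$. Then $w$ is a factor.

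*Rows and columns.* For $v\in\mathcal W$, let $\ell_v$ be the function $w\mapsto[vw]$ on admissible wires. It depends linearly on $M_v$. Hence there are at most $n^2$ admissible wires $v_i$ whose functions form a basis of the span of $\{\ell_v: v\text{ admissible}\}$.

Since $\ell_{v_i}\ne0$, some graph $(v_iw_i)^\circ$ is in $L$. We may thus assume that every component of $v_i$ has a free port. Put in $S_0$ the one or two components of $(v_iw_i)^\circ$ that meet $v_i$. Then $v_i$ is a factor, and the functions $\ell_u$ with $u\in X$ span all the $\ell_v$.

Now $[paqb]=\ell_a(qbp)=\ell_b(paq)$. If this number is nonzero, we can replace first $a$ and then $b$ by elements of $X$ while keeping it nonzero. So line 2 selects exactly one probe from each link class. Similarly, $H_p(a,b)=\ell_a(bp)=\ell_b(pa)$ shows that the rows indexed by $X$ span all the rows of $H_p$, and likewise for the columns. The tables are therefore full, and the frame is complete.

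*Witnesses.* Identify the tables of complete frames with the link classes. There are then at most $|\Sigma|n^d$ types. For each type that has a witness in some complete frame, choose one such witness $(G,\delta,x)$, and put in $S_0$ the component of $x$ in $G[\delta]$.

Line 6 succeeds on this component and node because, by (3), $[w]=1$ implies $[wz]=1$ for some piece $z$. It remains to check that the recorded witness has the intended type. Restore the other components of $G[\delta]$. We obtain a graph of $L$ that consists of $G$ with admissible wires inserted. At each port of $x$, a new piece $b'pa'$ is next to an old piece $bqa$. The graph is thus the closure of $bqa\,b'pa'\,v$ or of $b'pa'\,bqa\,v$, for an admissible $v$. Hence $p$ and $q$ are linked, and the type is the same.

By Lemma 6, the output computes $f$. It has at most $n$ states by Lemma 5, and at least $n$ by the definition of dimension. □

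In particular, the dimension of $L$ is the sum of the ranks of the matrices $H_p$, taking one probe from each link class. This is an analogue for graph languages of the rank theorem of Fliess [10].

## 7. Efficiency of the algorithm

In this section $d$ is fixed. We first consider identification in the limit [12] from positive data and membership queries, which is the setting of [21]. The queries cannot be omitted. On $\mathcal A$ the class contains all the regular string languages, represented by unions of paths, and these are not identifiable from positive data alone [12].

**Theorem 6.** *On every domain, the image-binary languages, and in particular the unambiguous ones, are identifiable in the limit from positive data and membership queries with polynomial update time. The limit is a weighted automaton with the minimum number of states. No bound on this number is needed in advance.*

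*Proof.* Run Algorithm 6.1 with $N$ equal to the number of examples read, counting repetitions. Its steps are well defined even if $N<n$. If the examples have total size $s$, there are $O(s^2)$ factors, each of size $O(s)$. There are at most $|X|^3$ pieces, $|X|^2$ states and $|\Sigma||X|^{2d}$ transitions, and every query has size $O(Ns)$. The only matrices inverted are 0/1 matrices of order at most $|X|$. Thus each update takes polynomial time.

By Theorem 5, the hypothesis is correct once $S_0$ has appeared and $N\ge n$. Make the choices in lines 2 and 4 greedily, in order of first appearance of the factors. From then on, the selected factors, the rows and the columns no longer change. The values $\theta$ depend neither on the witness nor on $N$, so the output is constant. □

We now consider Angluin's model [2], in which no sample is supplied. An *equivalence query* on $h$ either confirms it or returns a graph $G\in\mathcal D$ with $h(G)\ne f(G)$.

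As for weighted tree automata [18], we allow membership queries to share repeated parts. A *compressed* query is a list of definitions of wires. Each wire is a product of earlier wires, or an explicit graph with earlier wires inserted and one edge cut. The query is the closure of the last wire.

**Theorem 7.** *Given $N\ge n$, an image-binary language of dimension $n$ can be learned exactly with at most $n^3+n^2+|\Sigma|n^{2d}+1$ equivalence queries. The number and size of the compressed membership queries are polynomial in $N$, $|\Sigma|$ and the size of the largest counterexample. If the counterexamples have bounded treewidth, the running time is also polynomial.*

*Proof.* The learner keeps a frame, initially empty, and a set of witnesses. It may create, enlarge or delete tables. For the probe of every table ever created, it stores a link to the probe of a current table. A witness remains valid as long as the tables of its type remain in the frame. We use $E$ and $\varphi$ as in Theorem 4, for the current frame.

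*Analysis of a counterexample.* We proceed as in the sum-check protocol [17]. For a decoration $\delta$ of the counterexample $G$, let $h(G,\delta)$ be the sum (5) restricted to the total decorations that extend $\delta$, omitting the factors $\lambda$ of the edges already decorated. Starting from the empty decoration, we maintain
$$h(G,\delta)\ne f(G[\delta]).$$

Take an undecorated edge $e$, let $w$ be $G[\delta]$ cut at $e$, and test (3) by queries. If it holds, both sides of the inequality are the same linear combination of their values on the extensions of $\delta$ to $e$. Some extension therefore preserves the inequality, and we continue with it.

If we reach a total decoration, Lemma 6 gives a witness for a new type. Otherwise we obtain an admissible wire $w$ with $\varphi(M_w)\ne0$, and we repair the frame.

*Repair of the frame.* First try to enlarge some table $c=(p,R,K)$ by a row $aw^i$ and a column $wb$, with $a\in R$, $b\in K$ and $1\le i\le N$. Suppose that this is impossible. Put $M=M_w$ and
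$$Y_c(i)=H_c^{-1}\big([paw^ib]\big)_{a\in R,\,b\in K}.$$
By (2), $Y_c(i+1)=Y_c(i)Y_c(1)$ for $1\le i\le N$, and by Lemma 4 this holds for all $i\ge1$. Since $\operatorname{tr}Y_c(i)=\operatorname{tr}(M^iP_c)$, the matrix $Y=\bigoplus_cY_c(1)$ satisfies $\operatorname{tr}Y^i=\operatorname{tr}(M^iE)$.

If $\varphi(M^N)=0$, then $\operatorname{tr}Y^i=\operatorname{tr}M^i$ for all $i\ge N$. This gives $\operatorname{tr}Y=\operatorname{tr}M$, contrary to $\varphi(M)\ne0$. Therefore $q=w^N$ is a probe, and $\varphi(M_q)\ne0$.

Query $[qz]$ for every current piece $z$, and $[qp']$ for the probe $p'$ of every table ever created. Each positive answer gives a link between $q$ and the probe of a current table, directly or through a stored link. There are three cases.

- No table is found. Create the table $(q,\{\varepsilon\},\{\varepsilon\})$.
- At least two tables are found. Two of their probes are linked through $q$. Delete one of these two tables, and redirect its stored links to the other by composition.
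- Exactly one table $c$ is found, with a link $(a,b)$ between its probe and $q$. The other tables contribute nothing to $\varphi(M_q)$, so $\eta_q^\top(I-P_c)\xi_q\ne0$. By (1) and (2), we can enlarge $c$ by the row $aq$ and the column $qb$.

*Complexity.* Probes of distinct created tables satisfy $\operatorname{tr}(M_pM_q)=0$, while $\operatorname{tr}M_p^2=1$. Their matrices are linearly independent, so at most $n^2$ tables are created. Each is enlarged at most $n-1$ times and deleted at most once. At most $|\Sigma|n^{2d}$ types ever exist. Every counterexample causes a change of the frame or gives a witness for a new type, which proves the bound on equivalence queries.

There are at most $n^4$ pieces at any time. Each round makes polynomially many queries and adds polynomially many definitions. The only work that may not be polynomial is the computation of the numbers $h(G,\delta)$. Each is a sum of products, with one variable per edge of $G$ and factors involving only the edges at one node. For bounded treewidth and degree, it is computed in polynomial time by dynamic programming, as in [8]. □

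## 8. Conclusions and Future work

Finite automata on graphs do not need a processing order to be tractable. If the run is unique, it can be found in polynomial time, inclusion is decidable in polynomial time, and, for bounded degree, the language can be inferred with polynomial update time. This holds on acyclic and on arbitrary directed graphs, whatever their treewidth. Without uniqueness, membership is NP-complete and equivalence is undecidable.

The inference results have three limits. First, as in the string case [4], the output is a weighted automaton. Theorem 1 does not apply to it, and the evaluation method we have given is polynomial only on graphs of bounded treewidth. Second, Theorem 5 bounds the number of characteristic examples but not their size. Even for trees, the smallest member of a language can be exponential in the number of states. Third, for unrestricted counterexamples, Theorem 7 bounds the queries but not the running time.

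It remains open whether every weighted automaton with values in $\{0,1\}$ can be evaluated in polynomial time, and whether every image-binary graph language is unambiguous. It would also be interesting to extend the inference algorithm to unambiguous automata with positive weights, as a step towards the stochastic models proposed in [11].
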